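# Lower Bounds for Clustering Uncertain Graphs, with Matching Algorithms for Subcritical Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an undirected graph whose edges exist independently at random, the k-median and k-center problems ask for k centers maximizing the average and the minimum probability that a node is connected to its center. Han et al. (PVLDB 2019) obtained the values $(1-1/e)\mathrm{OPT}$ and $\mathrm{OPT}^2$, and conjectured that the second guarantee is optimal. We prove that, unless P = NP, no polynomial-time algorithm improves either guarantee by a constant factor. For k-center this holds near every fixed value of OPT in $(0,1)$.

We then determine how much room remains as $\mathrm{OPT}\to0$, assuming NP ⊄ BPP. Call a graph *subcritical* if its matrix of edge probabilities has spectral radius at most $1/2$. On such graphs, the best k-median ratio is $1-1/e+\Theta(\sqrt{\mathrm{OPT}})$. On general graphs, the possible gain over $1-1/e$ is at most $\tilde O(\mathrm{OPT}^{2/3})$. These two lower bounds use the Unique Games theorem announced in 2026. For k-center on subcritical graphs, we find an all-or-nothing threshold: $(2-\epsilon)k\ln(1/\mathrm{OPT})$ centers do not help to exceed $(1+\epsilon)\mathrm{OPT}^2$, while $(2+\epsilon)k\ln(1/\mathrm{OPT})$ centers suffice to approach OPT itself.

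## 1. INTRODUCTION

Links in sensor networks, protein interaction networks and social networks are often known only up to a probability. Such data are modeled as *uncertain graphs*, in which the similarity of two nodes is the probability that a path joins them. Ceccarello et al. [4] introduced k-median and k-center clustering under this measure. Han et al. [12] gave a greedy $(1-1/e)$-approximation for k-median and a farthest-first algorithm of value $\mathrm{OPT}^2$ for k-center, both up to sampling error.

**Limitations of Prior Art.** These guarantees use little of the model. The first needs only submodularity, and the second needs only a multiplicative triangle inequality. Both are optimal for those general structures, but connection probabilities are more restricted. At a fixed edge probability, the many indirect paths of a dense hard instance erase the difference between adjacent and non-adjacent pairs. A similar effect makes influence maximization in undirected graphs approximable beyond $1-1/e$ [14].

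The known lower bounds leave open whether the same happens here. For k-median, [12] proves only that exact optimization is NP-hard. For k-center, it excludes constant ratios and conjectures that $\mathrm{OPT}^2$ is optimal. It also shows that reaching OPT takes $\Omega(k\log n)$ centers in the worst case, which does not say how many centers it takes to improve on $\mathrm{OPT}^2$.

**Contributions.** Table 1 summarizes our results.

First, we prove that the constant $1-1/e$ is optimal for k-median, and we find the next term on subcritical graphs. An LP rounding algorithm gains $\Omega(\sqrt{\mathrm{OPT}})$ there, and a larger order of gain is hard. Allowing edges of probability one makes the problem strictly harder.

Second, we prove the k-center conjecture for polynomial-time algorithms. It holds near every value of OPT, even on planar graphs of maximum degree three with equal edge probabilities.

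Third, we show that for small OPT the $\mathrm{OPT}^2$ barrier survives $(2-\epsilon)k\ln(1/\mathrm{OPT})$ centers. On subcritical graphs the constant 2 is exact.

**Table 1: Comparison with [12].** Results marked † concern small OPT, and their lower bounds assume NP ⊄ BPP. Those marked ‡ also use the Unique Games theorem [18].

| Problem | [12] | This work |
|---|---|---|
| k-median | ratio $1-1/e$ | ratio $1-1/e+\epsilon$ is NP-hard; the gain is at most $\tilde O(\mathrm{OPT}^{2/3})$ †‡ |
| k-median, subcritical | ratio $1-1/e$ | the best ratio is $1-1/e+\Theta(\sqrt{\mathrm{OPT}})$ †‡ |
| k-center | value $\mathrm{OPT}^2$ | value $\mathrm{OPT}^2+\epsilon$ is NP-hard near every fixed OPT |
| k-center, extra centers | $\Omega(k\log n)$ to reach OPT | threshold $(2\pm o(1))k\ln(1/\mathrm{OPT})$ on subcritical graphs † |

## 2. PRELIMINARIES

### 2.1 Problem Definition

An uncertain graph $G$ has a set $V$ of $n$ nodes and undirected edges that exist independently, with given probabilities in $(0,1]$. Let $T_{uv}$ be the probability that $u$ and $v$ are connected, with $T_{vv}=1$. For a set $C$ of centers, put
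$$KM(C)=\frac1n\sum_{v\in V}\max_{u\in C}T_{uv},\qquad KC(C)=\min_{v\in V}\max_{u\in C}T_{uv}.$$
Their maxima over $|C|=k$ are $\mathrm{OPT}^m_k$ and $\mathrm{OPT}^c_k$.

We analyze our algorithms first with a *connectivity oracle* that returns entries of $T$, and then with sampling. Our lower bounds concern ordinary algorithms that receive $G$. Sampling estimates $T$ within any inverse-polynomial additive error, so under NP ⊄ BPP the bounds also cover oracles of that accuracy. We claim no lower bound against an oracle for the exact, #P-hard values.

Let $P$ be the symmetric matrix of edge probabilities. Let $\rho$ and $\lambda\ge1$ be the largest eigenvalues of $P$ and $T$, respectively. We call $G$ *subcritical* if $\rho\le1/2$. Spectral conditions of this kind are standard in the study of epidemics [6].

**LEMMA 1.** *For each node $v$ and $q>0$, at most $\lambda/q^2$ nodes $u$ satisfy $T_{uv}\ge q$. If $\rho<1$, then $\lambda\le1/(1-\rho)$. In particular, subcritical graphs have $\lambda\le2$.*

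PROOF. We have $T=\mathbb E\sum_K\mathbf 1_K\mathbf 1_K^\top$, where $K$ ranges over the components of a random sample of $G$. Thus $T$ is positive semidefinite, and $\sum_uT_{uv}^2=(T^2)_{vv}\le\lambda T_{vv}=\lambda$. This gives the first claim. A union bound over paths gives $T\le\sum_{j\ge0}P^j$ entrywise, which gives the second. □

### 2.2 Existing Results

We use the following hardness results.

**Maximum coverage [7].** For every $\epsilon>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\epsilon$ fraction.

A *game* consists of a bipartite multigraph on $U\cup W$ in which all nodes of $U$ have equal degree, a label set $\Sigma$, and a map $\pi:\Sigma\to\Sigma$ on each edge. A labeling $a$ satisfies an edge $(u,w)$ if $\pi(a(u))=a(w)$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

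**Label Cover [2, 19].** For every $\eta\in(0,1/2]$, it is NP-hard to distinguish value 1 from value at most $\eta$, with $|\Sigma|\le\eta^{-O(1)}$. By duplicating labels, we may assume $|\Sigma|\ge1/\eta$.

**Unique Games.** For every $\eta\in(0,1/2)$, there is a $\Sigma$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$ when all maps are bijections. Khot [15] conjectured this, and regularity costs no generality [16]. A proof appears in a 2026 preprint [18]. Only Lemma 4 and Theorem 2 use this statement, and they list it as a hypothesis.

A *random $r$-star* of a game is obtained by choosing $w\in W$ with probability proportional to its degree, and then $r$ independent uniform edges at $w$. We write $u_i$ and $\pi_i$ for their other endpoints and their maps. Each of these edges is uniform among all edges, and each $u_i$ is uniform in $U$.

### 2.3 From Covering Systems to Subcritical Graphs

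Our two sharp lower bounds share one construction. It adapts degree reduction by random sampling, in the manner of Trevisan [20].

An *$f$-system* is a finite set $Y$ with an efficiently samplable distribution on tuples $(y_1,\dots,y_j)$ of length at most $f$. Each $y\in Y$ must occur at most $f/|Y|$ times in expectation. For $x\in[0,1]^Y$, let $\bar x$ be its average coordinate, and define
$$\mathrm{miss}(x)=\mathbb E\prod_i(1-x_{y_i}).$$

Fix an integer $d$ with $df\ge40$, and let $M=2000d^2f^4|Y|$. We build a random bipartite graph with three kinds of nodes.

- The *hubs* form the set $H=Y\times[M]$. Write $h=|H|$.
- Split each $\{y\}\times[M]$ into groups of size $f$. Each group has a *root* adjacent to its members.
- Draw $m=dh$ independent *samples*. To draw one, take a tuple of the system and replace each entry $y$ by an independent uniform element of $\{y\}\times[M]$. Discard a sample if (i) two of its entries lie in one group, (ii) it shares two hubs with another sample, or (iii) one of its entries occurs in at least $2df$ other samples. Each remaining sample becomes a *client* adjacent to its entries.

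For $X\subseteq H$, define its *profile* by $x_y=|X\cap(\{y\}\times[M])|/M$. Then $\bar x=|X|/h$, and each sample independently avoids $X$ with probability $\mathrm{miss}(x)$.

**LEMMA 2.** *Hubs have degree at most $3df$, other nodes have degree at most $f$, and two hubs have at most one common neighbor. With probability at least $0.99$, at most $h$ samples are discarded.*

PROOF. The first sentence follows from the discarding rules. In expectation, rule (i) discards at most $mf^3/M=d|Y|f^3$ samples, and rule (ii) at most $m^2f^4/M^2=d^2|Y|^2f^4$. These sum to at most $h/1000$.

A given hub lies in a sample with probability at most $f/h$. By the Chernoff bound, rule (iii) discards at most $mfe^{-df/3}=h\cdot df\,e^{-df/3}\le h/1000$ samples in expectation. Now apply Markov's inequality. □

**LEMMA 3.** *Give every edge probability $p$, and suppose*
$$12p^2df^2\le1.\tag{1}$$
*With or without the roots, the graph is subcritical, and distinct nodes $u,v$ satisfy*
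$$T_{uv}\le\begin{cases}p+p^2&\text{if they are adjacent,}\\ 2p^2&\text{if both are hubs,}\\ (1+fp)p^2\le2p^2&\text{otherwise.}\end{cases}$$

PROOF. Put $B=3df^2$. By (1), $Bp^2\le1/4$ and $fp\le1/2$. The row sums of $P^2$ are at most $Bp^2$, so $\rho\le1/2$.

We bound $T_{uv}$ by the sum of $p^{\text{length}}$ over simple paths. Two hubs are joined by at most $B^{j-1}$ paths of length $2j$, because the first $2j-2$ steps determine the rest. Their sum is therefore at most $p^2/(1-Bp^2)\le2p^2$.

A path from a non-hub to a hub is either one edge, or an edge followed by a path between two hubs. Paths of the second kind contribute at most $fp\cdot2p^2\le p^2$.

Two non-hubs are joined by at most one path of length two. Longer paths contribute at most $(fp)^2\cdot2p^2\le fp\cdot p^2$. □

## 3. THE LIMITS OF THE K-MEDIAN PROBLEM

We first prove the lower bounds, and then give an algorithm that matches them on subcritical graphs.

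### 3.1 Hardness of a Better Approximation Ratio

**THEOREM 1.** *For every $\epsilon>0$, it is NP-hard to approximate uncertain k-median within $1-1/e+\epsilon$, even on subcritical graphs.*

PROOF. Take a maximum coverage instance with $N$ elements. By replicating elements, assume that $N$ is large and that there are at most $N$ sets. Create a hub for each set and $N^7$ clients for each element. Join each client to the sets containing its element, with probability $p=N^{-5}$.

The row sums of $P^2$ are at most $N^9p^2=1/N$. So the graph is subcritical, and the entries of $P^{2j+1}$ are at most $pN^{-j}$. A client is therefore connected to a hub with probability at most $2p/N$, plus $p$ if they are adjacent. Two distinct clients are connected with probability at most $Np\cdot2p\le2p/N$.

If $k$ sets cover all elements, then $n\,\mathrm{OPT}^m_k\ge pN^8=N^3$. If the hubs in a center set $C$ cover a fraction $\alpha$ of the elements, then
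$$n\,KM(C)\le2N+N^3(\alpha+2/N),$$
where $2N$ accounts for the hubs and the centers. Thus, on fully coverable instances, a $(1-1/e+\epsilon)$-approximation yields $\alpha\ge1-1/e+\epsilon-O(1/N)$. This solves the gap problem of [7] with parameter $\epsilon/2$. □

In these instances the optimum tends to zero with $n$. To keep it fixed, we need small degrees, and small degrees help the algorithm.

Suppose each client has $f$ neighbors and each hub has $\Delta$. Rounding an LP then gains about $1/f$ over $1-1/e$. A center also serves itself with probability one, which gains about $1/(p\Delta)$. Subcriticality requires $p^2\Delta f=O(1)$, so the product of the two gains is $\Omega(p)$. We will balance them at $\sqrt p$. This needs a covering system whose error is only $O(1/f)$, which we obtain by adapting the test of Austrin and Mossel [3].

**LEMMA 4.** *Assume the Unique Games statement. For every prime $f\ge3$, it is NP-hard to distinguish the following cases for an $f$-system.*

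- *YES: some $x\in\{0,1\}^Y$ has $\bar x=1/f$ and $\mathrm{miss}(x)\le3/f$.*
- *NO: every $x\in[0,1]^Y$ has $\mathrm{miss}(x)\ge(1-\bar x)^f-2/f$.*

PROOF. Define a distribution $\mu$ on $\mathbb Z_f^f$. With probability $1-1/f$, output $(\alpha+\beta i)_{i=1}^f$ for independent uniform $\alpha,\beta\in\mathbb Z_f$. Otherwise output a uniform vector. Then $\mu$ has full support, its coordinates are uniform and pairwise independent, and it has no zero coordinate with probability at most $2/f$.

Let $z^1,\dots,z^f\in\mathbb Z_f^\Sigma$ have independent columns $(z^1_b,\dots,z^f_b)\sim\mu$. We use Mossel's theorem [17], as stated in [3, Theorem 2.5]. It provides $\tau,D>0$, depending only on $f$, with this property: if $F:\mathbb Z_f^\Sigma\to[0,1]$ has all degree-$D$ influences $\mathrm{Inf}^{\le D}_b(F)$ below $\tau$, then
$$\mathbb E\prod_iF(z^i)\ge(\mathbb EF)^f-1/f.\tag{2}$$
These influences are convex in $F$, are at most 1, and sum to at most $D$.

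Take a unique game with $\eta=\min\{f^{-2},\tau^2/(4Df)\}$, and let $Y=U\times\mathbb Z_f^\Sigma$. To draw a tuple, choose a random $f$-star and independently $z^1,\dots,z^f$ as above. Output the entries $(u_i,z^i\circ\pi_i)$, where $(z\circ\pi)_a=z_{\pi(a)}$. Each entry is uniform in $Y$, so this is an $f$-system.

Suppose a labeling $a$ satisfies a $1-\eta$ fraction of the edges. Set $x_{(u,z)}=1$ exactly when $z_{a(u)}=0$. With probability at least $1-1/f$, all edges of the star are satisfied. In that case entry $i$ is selected exactly when $z^i_{a(w)}=0$. Hence $\mathrm{miss}(x)\le3/f$.

Now suppose the value is at most $\eta$, and fix $x$. Put $F_u(z)=1-x_{(u,z)}$. Let $F_w(z)$ be the average of $F_u(z\circ\pi)$ over the edges at $w$. Then
$$\mathrm{miss}(x)=\mathbb E_w\,\mathbb E\prod_iF_w(z^i),\qquad \mathbb E_w\,\mathbb EF_w=1-\bar x.$$
Call $w$ *bad* if $\mathrm{Inf}^{\le D}_b(F_w)\ge\tau$ for some $b$, and give it such a label $b$. By convexity, at least a $\tau/2$ fraction of its edges have $\mathrm{Inf}^{\le D}_{\pi^{-1}(b)}(F_u)\ge\tau/2$. Each $u$ has at most $2D/\tau$ coordinates with influence at least $\tau/2$. Label $u$ by a random one, if any exists.

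This labeling satisfies an expected fraction at least $\Pr[w\text{ bad}]\cdot\tau^2/(4D)$ of the edges. So $\Pr[w\text{ bad}]\le1/f$. Apply (2) to the other nodes $w$, and then Jensen's inequality, to obtain the NO case. □

**THEOREM 2.** *Assume the Unique Games statement and NP ⊄ BPP. There is a constant $c$ such that, for every sufficiently small rational $p>0$, no randomized polynomial-time algorithm achieves either of the following on instances with $\mathrm{OPT}^m_k\in[p/2,2p]$:*

*(a) ratio $1-1/e+c\sqrt p$ on subcritical graphs with all edge probabilities equal to $p$;*

*(b) ratio $1-1/e+c\,(p^2\ln(1/p))^{1/3}$ on graphs with edge probabilities in $\{p,1\}$.*

PROOF. *Parameters.* We choose a prime $f$ and a block size $g$, and set $d=\lfloor1/(12p^2f^2)\rfloor$, so that (1) holds. We also need
$$d\ge f\ln(ef),\qquad pdf\ge3,\qquad gpd\ge1/50.\tag{3}$$
For (a), take $f\in[p^{-1/2},2p^{-1/2}]$ and $g=1$. Then $d\ge1/(50p)$, which gives (3) for small $p$.

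For (b), take $f\in[f_0/2,f_0]$ with $f_0=(24p^2\ln(1/p))^{-1/3}$, and $g=f$. Then $d\ge f\ln(1/p)$ and $pf^2\to\infty$, which again gives (3).

In both cases it suffices to prove a gap of $1-1/e+O(1/f)$.

*Construction.* Apply Section 2.3 to the system of Lemma 4, remove the roots, and give the edges probability $p$. Attach $g-1$ leaves to each client by edges of probability one. A client and its leaves form a *block*. Put $k=h/f$, so that $m=dfk$.

There are at most $(ef)^k$ sets $X\subseteq H$ with $|X|\le k$. By Hoeffding's inequality, the fraction of samples avoiding $X$ is within $1/f$ of its mean for all of them, except with probability
$$2(ef)^ke^{-2m/f^2}\le2(ef)^{-k}<0.01.$$
Assume this event and the event of Lemma 2. Then at most $h\le m/f$ samples are discarded, and $n$ lies between $gm(1-1/f)$ and $gm(1+1/f)$.

*YES case.* The $k$ hubs $(y,j)$ with $x_y=1$ are adjacent to at least $m(1-5/f)$ clients. Hence
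$$n\,\mathrm{OPT}^m_k\ge gpm(1-5/f).\tag{4}$$

*NO case.* Let $C$ be a set of $k$ centers, of which $i$ are hubs. These hubs are adjacent to at most $m(1-(1-i/h)^f+3/f)$ clients. At most $k-i$ blocks contain a center. By Lemma 3, a node in any other block contributes at most $2p^2$, plus $p$ if its client is adjacent to a chosen hub. The hubs together contribute at most $k+2ph\le2k$. Therefore
$$n\,KM(C)\le2k+g\Big[k-i+pm\big(1-(1-i/h)^f+3/f+2p\big)\Big].$$
For $0\le i\le k$, the bracket has derivative
$$-1+pdf(1-i/h)^{f-1}\ge-1+pdf/e>0,$$
so it is largest at $i=k$. We have $(1-1/f)^f\ge1/e-1/f$ and $2p\le1/f$. Also $2k\le100gpm/f$ by (3). Thus
$$n\,KM(C)\le gpm(1-1/e+105/f).\tag{5}$$

*The promise.* In the YES case, (4) gives $\mathrm{OPT}^m_k\ge p/2$. Counting every client as adjacent to a center gives
$$n\,\mathrm{OPT}^m_k\le2k+g\big(k+pm(1+2p)\big)\le gpm(4/3+101/f).$$
So $\mathrm{OPT}^m_k\le2p$ for large $f$.

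The ratio of (5) to (4) is $1-1/e+O(1/f)$. Since the value of a solution can be estimated by sampling, a better approximation would distinguish the two cases of Lemma 4. □

The blocks in part (b) make the value that a hub gains by serving itself negligible. This is why the exponent changes.

### 3.2 A Matching Algorithm

With an oracle, we solve the linear program
$$\text{maximize }\sum_{u,v}T_{uv}y_{uv}\quad\text{s.t.}\quad\sum_uy_{uv}\le1,\quad0\le y_{uv}\le x_u\le1,\quad\sum_ux_u=k,$$
and apply the pipage rounding of Ageev and Sviridenko [1]. The algorithm is standard. Our analysis shows that the product of the two gains described above is large in every graph with bounded $\lambda$.

**THEOREM 3.** *With a connectivity oracle, this algorithm runs in polynomial time and has approximation ratio at least*
$$1-\frac1e+\frac1{64}\sqrt{\frac{\mathrm{OPT}^m_k}{\lambda^3}}.$$
*Without an oracle, the same holds in randomized polynomial time, with high probability, with 128 in place of 64.*

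PROOF. Let $x$ be an optimal LP solution, with value $L\ge n\,\mathrm{OPT}^m_k$. For $v\in V$ and $s\in(0,1]$, let $N=N(v,s)=\{u:T_{uv}\ge s\}$. Write $x(N)=\sum_{u\in N}x_u$, and abbreviate $\sum_v\int_0^1\cdot\;ds$ by $\int$. Define
$$z=\min\{1,x(N)\},\qquad Q=\min\Big\{1,\sum_{u\in N}x_u^2\Big\}.$$
An optimal $y$ serves each $v$ in decreasing order of $T_{uv}$, so $L=\int z$.

Let $\Phi(x)=\int\big(1-\prod_{u\in N}(1-x_u)\big)$. On integral vectors, $\Phi$ equals $n\,KM$. It is convex along any line that moves mass between two coordinates. So we can repeatedly make one of two fractional coordinates integral without decreasing $\Phi$. This gives $k$ centers $C$ with $n\,KM(C)\ge\Phi(x)$.

Since $1-a\le e^{-a-a^2/2}$ on $[0,1]$,
$$1-\prod_{u\in N}(1-x_u)\ge(1-e^{-z})+e^{-z}(1-e^{-Q/2})\ge\Big(1-\frac1e\Big)z+\frac{z(1-z)+Q}8.$$
The last step uses $1-e^{-Q/2}\ge3Q/8$. It also uses that $1-e^{-z}-(1-1/e)z-z(1-z)/8$ is concave on $[0,1]$ and vanishes at both ends. Hence
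$$\Phi(x)\ge(1-1/e)L+S,\qquad S=\tfrac18\int\big(z(1-z)+Q\big).$$
We bound $S$ in two ways.

*Centers serve themselves.* For $s\ge1/2$, Lemma 1 gives $|N|\le4\lambda$. By Cauchy–Schwarz, $Q\ge z^2/(4\lambda)$. Since $v\in N$, we get $z(1-z)+Q\ge z/(4\lambda)\ge x_v/(4\lambda)$. Integrating over $s\ge1/2$ gives
$$S\ge\frac k{64\lambda}.\tag{6}$$

*The solution cannot be too spread out.* Put $\theta=L^2/(4\lambda^2nk)$. Since $L\le\mathbf 1^\top Tx\le\lambda\sqrt{nk}$, we have $\theta\le1/4$. Write $x=x'+x''$, where $x'$ keeps the coordinates smaller than $\theta$. Then $\|x'\|^2\le\theta k$, so
$$\int x'(N)=\mathbf 1^\top Tx'\le\lambda\sqrt{n\theta k}=L/2.$$
Let $z''=\min\{1,x''(N)\}$. From $z\le z''+x'(N)$ we get $\int z''\ge L/2$. Moreover $Q\ge\theta z''$. Therefore
$$S\ge\frac{\theta L}{16}=\frac{L^3}{64\lambda^2nk}.\tag{7}$$
The geometric mean of (6) and (7) is $\frac L{64}\sqrt{L/(n\lambda^3)}$, which proves the first claim.

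Without an oracle, estimate $T$ within additive error $\xi=n^{-3}/1000$ from one common collection of samples of $G$. The empirical matrix is nonnegative and positive semidefinite with unit diagonal, so the argument above applies to it. Its largest eigenvalue is at most $1.001\lambda$. Since $\mathrm{OPT}^m_k\ge1/n$, its optimum is at least $0.999\,\mathrm{OPT}^m_k$.

The additive gain $(\mathrm{OPT}^m_k/\lambda)^{3/2}/64$ thus shrinks by less than one percent. That gain is at least $n^{-3}/64$, because $\lambda\le n$. The further loss of at most $2\xi$ leaves more than half of it. □

### 3.3 Comparison with Existing Work

Theorem 1 strengthens the NP-hardness result of [12] to an optimal inapproximability bound. Theorems 2(a) and 3 determine the order of the possible gain on subcritical graphs. Theorem 2(b) shows that this gain cannot be obtained on all graphs, so Theorem 3 needs some dependence on $\lambda$.

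## 4. THE LIMITS OF THE K-CENTER PROBLEM

Section 4.1 treats algorithms with exactly $k$ centers, and Section 4.2 allows more.

### 4.1 Hardness at Every Value of the Optimum

We use the classical reduction from Dominating Set [13]. Long subdivisions suppress indirect paths, even when edges are very reliable.

**THEOREM 4.** *Fix a rational $p\in(0,1)$ and $0<\epsilon<p-p^2$. It is NP-hard to distinguish $\mathrm{OPT}^c_k\in[p,p+\epsilon]$ from $\mathrm{OPT}^c_k\le p^2+\epsilon$. In the first case, it is NP-hard to find a solution of value above $p^2+\epsilon$. This holds on planar graphs of maximum degree three with all edge probabilities equal to $p$.*

PROOF. Dominating Set is NP-complete on planar graphs of maximum degree three [9]. We recall why replacing an edge $ab$ by a path $a,x,y,z,b$ raises the domination number by exactly one.

Given an old dominating set, add $z$ if it contains $a$, add $x$ if it contains $b$ but not $a$, and add $y$ otherwise. Conversely, a new dominating set contains one of $x,y,z$. If it contains at least two, replace them by $a$. If it contains exactly one, delete it. The deletion is safe because choosing only $x$ forces $b$ into the set, and choosing only $z$ forces $a$.

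We may therefore replace every edge by a path of length $\ell\equiv1\pmod3$, adjusting $k<n$ accordingly. Give all edges probability $p$. Every cycle has length at least $3\ell$, so two nodes are joined by at most one path shorter than $\ell$. At most $3\cdot2^{\lceil i/\ell\rceil}\le6\cdot2^{i/\ell}$ simple paths of length $i$ start at any node. For a large constant $\ell$, it follows that
$$T_{uv}\le p^{\mathrm{dist}(u,v)}+\frac{12p^\ell}{1-2^{1/\ell}p}\le p^{\mathrm{dist}(u,v)}+\epsilon.$$
A dominating set of size $k$ has value in $[p,p+\epsilon]$. Any other set of $k$ centers leaves some node at distance at least two from all of them, and has value at most $p^2+\epsilon$. □

Consequently, let $\varphi$ be continuous with $\varphi(p)>p^2$ at even one point $p\in(0,1)$. Unless P = NP, no polynomial-time algorithm always achieves value $\varphi(\mathrm{OPT}^c_k)$.

### 4.2 A Threshold for Extra Centers

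We need a covering system in which every small selection misses a controlled fraction of the tuples. The next lemma is a quantitative form of Feige's reduction [7].

**LEMMA 5.** *Fix an integer $r\ge2$ and a real $t\ge1$. For some $f$ with $rt\le f\le(rt)^{O(1)}$, it is NP-hard to distinguish the following cases for an $f$-system.*

- *YES: some $x\in\{0,1\}^Y$ has $\bar x=r/f$ and $\mathrm{miss}(x)=0$.*
- *NO: every $x\in[0,1]^Y$ with $\bar x\le tr/f$ has $\mathrm{miss}(x)\ge\delta:=\dfrac{e^{-t(r+1)/(r-1)}}{2(r+1)}$.*

PROOF. Put $\ell=(r+1)t$, and take Label Cover with $\eta=1/(2(r+1)r^2\ell^2)$. Let $Y=U\times\Sigma$ and $f=r|\Sigma|$. To draw a tuple, choose a random $r$-star and an independent uniform coloring $\chi:\Sigma\to[r]$. List, without repetition, the elements of
$$\{(u_i,a):i\in[r],\ \chi(\pi_i(a))=i\}.$$
Each element of $Y$ occurs with probability at most $r/|U|=f/|Y|$.

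If a labeling $a$ satisfies all edges, select the pairs $(u,a(u))$. Every tuple contains a selected pair, namely the one with $i=\chi(a(w))$.

Now suppose the value is at most $\eta$ and $\bar x\le tr/f$. Select each $(u,a)$ independently with probability $x_{(u,a)}$, and let $A_u$ be the set of labels selected at $u$. Then $\mathrm{miss}(x)$ is the probability that the tuple contains no selected pair. Since $\mathbb E\sum_i|A_{u_i}|\le rt$, Markov's inequality gives $\sum_i|A_{u_i}|\le\ell$ with probability at least $1/(r+1)$.

Fix the selection and $i\ne j$. Let $\gamma$ be the probability that $|A_{u_i}|,|A_{u_j}|\le\ell$ and $\pi_i(A_{u_i})$ meets $\pi_j(A_{u_j})$. Label each $u$ by a random element of $A_u$. Independently, label each $w$ by choosing a random edge $(u',w)$ and projecting a random element of $A_{u'}$. Use arbitrary labels when these sets are empty. This satisfies an expected fraction at least $\gamma/\ell^2$ of the edges, so $\gamma\le\eta\ell^2$.

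Hence, with probability at least $1/(r+1)-r^2\eta\ell^2=1/(2(r+1))$, the sets $\pi_i(A_{u_i})$ are disjoint and have total size at most $\ell$. In that case, the random coloring makes the tuple avoid the selection with probability at least $(1-1/r)^\ell\ge e^{-\ell/(r-1)}$. □

**THEOREM 5.** *Fix $\epsilon\in(0,1)$ and a sufficiently small rational $p>0$. On subcritical graphs with all edge probabilities equal to $p$, it is NP-hard under randomized reductions to distinguish the following cases.*

- *YES: $p\le\mathrm{OPT}^c_k\le p+p^2$.*
- *NO: every set $C$ of at most $(2-\epsilon)k\ln(1/p)$ centers has $KC(C)\le(1+\epsilon)p^2$.*

PROOF. Let $\beta=(2-\epsilon)\ln(1/p)$. Choose $r$, depending only on $\epsilon$, so that
$$(2-\epsilon)\frac{(r+1)^2}{r(r-1)}\le2-\frac\epsilon2.$$
Apply Lemma 5 with $t=(1+1/r)\beta$. Then $\delta\ge p^{2-\epsilon/2}/(2(r+1))$, and $f$ is polynomial in $\ln(1/p)$.

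Build the graph of Section 2.3, including the roots, with $d=\lceil16/\delta\rceil$. We have $p^2df^2=O(p^{\epsilon/2}f^2)$, so (1) and $fp\le\epsilon$ hold for small $p$. Set $k=(r+1)h/f$. Then $k<\beta k=trh/f\le h$.

In the YES case, choose the $rh/f$ hubs $(y,j)$ with $x_y=1$, together with all $h/f$ roots. Every other node is adjacent to a center, so $\mathrm{OPT}^c_k\ge p$. Lemma 3 gives the upper bound $p+p^2$.

In the NO case, fix $X\subseteq H$ with $|X|\le\beta k$. Its profile has $\bar x\le tr/f$, so the expected number of samples avoiding $X$ is at least $\delta m\ge16h$. By the Chernoff bound, fewer than $8h$ samples avoid $X$ with probability at most $e^{-2h}$. Take a union bound over the at most $2^h$ sets $X$, and apply Lemma 2. With probability at least $0.98$, every such $X$ leaves at least $7h$ clients without a neighbor in $X$.

Now let $|C|\le\beta k\le h$, and take $X=C\cap H$. Some client is neither a center nor adjacent to one. By Lemma 3, its connection probability to each center is at most $(1+fp)p^2\le(1+\epsilon)p^2$. □

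A simple algorithm shows that the constant 2 is exact on subcritical graphs.

**THEOREM 6.** *Suppose $\mathrm{OPT}^c_k>0$. With a connectivity oracle, one can find in polynomial time a set $C$ with*
$$KC(C)\ge\mathrm{OPT}^c_k,\qquad|C|\le k\big(2\ln(1/\mathrm{OPT}^c_k)+\ln\lambda+1\big).$$
*Without an oracle, for $0<\xi<\mathrm{OPT}^c_k$, both bounds hold with high probability with $\mathrm{OPT}^c_k-\xi$ in place of $\mathrm{OPT}^c_k$, in time polynomial in the input size and $1/\xi$.*

PROOF. For each positive entry $q$ of $T$, run greedy set cover on the balls $\{v:T_{uv}\ge q\}$, $u\in V$. Let $b_q$ be the largest ball size. Accept $q$ if greedy uses at most $k\sum_{j\le b_q}1/j$ balls, and return the cover for the largest accepted $q$.

The greedy guarantee [5] shows that $q=\mathrm{OPT}^c_k$ is accepted. The size bound follows from $b_q\le\lambda/q^2$ (Lemma 1).

Without an oracle, use estimates of additive error $\xi/2$. The returned threshold is at least $\mathrm{OPT}^c_k-\xi/2$. Each of its estimated balls is contained in the true ball of threshold $\mathrm{OPT}^c_k-\xi$, which gives both bounds. □

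### 4.3 Comparison with Existing Work

The reduction of [4] uses edge probability $1/n!$, and the inapproximability theorem of [12] excludes only ratios that do not depend on the input. Theorem 4 identifies the whole curve $\mathrm{OPT}\mapsto\mathrm{OPT}^2$ as optimal.

The earlier bi-criteria bounds [11, 12] depend on $\log n$ and concern reaching or approaching OPT. Theorem 5 holds at constant OPT and concerns the much weaker target $(1+\epsilon)\mathrm{OPT}^2$. With Theorem 6, it shows that on subcritical graphs both targets need asymptotically the same number of centers.

## 5. RELATED WORK

Khanna and Lucier [14] proved that greedy influence maximization beats $1-1/e$ by a constant on undirected graphs. There, a node counts if it reaches any seed. In k-median, its center is fixed before the edges are drawn, and Theorem 1 shows that no constant improvement is possible.

Maximum coverage admits ratios above $1-1/e$ when each element lies in few sets [1], or when $k$ is a constant fraction of the number of sets [8]. Theorem 3 assumes neither property. It obtains its gain from the spectrum and the unit diagonal of $T$.

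Trevisan [20] proved nearly tight hardness for set cover with bounded set size. Guruswami and Sandeep [10] proved hardness for vertex cover in hypergraphs whose edges share at most one vertex. Our reductions need restrictions of both kinds, along with short tuples. The sharp constants and exponents come from balancing these parameters against condition (1).

## 6. CONCLUSION

Unless P = NP, neither guarantee of Han et al. can be improved by a constant factor in polynomial time. Under the stated complexity assumptions, we have also determined what remains possible on subcritical graphs with small OPT. The k-median ratio can rise by $\Theta(\sqrt{\mathrm{OPT}})$, and the k-center value jumps from about $\mathrm{OPT}^2$ to OPT at $(2\pm o(1))k\ln(1/\mathrm{OPT})$ centers.

The lower bounds apply to general graphs, but our matching algorithms need control of $\lambda$. We have not determined whether the exponent $2/3$ in Theorem 2(b) is optimal, or whether $O(k\log(1/\mathrm{OPT}))$ centers suffice to approach a small optimum on every uncertain graph.
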